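\documentclass[10pt]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,array}
\usepackage{hyperref}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\States}{\mathcal{D}(\mathcal{H})}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ket}[1]{|#1\rangle}

\begin{document}
\title{Simplifying the Proof behind\\ Quantum Fairness Verification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle
\pagestyle{plain}

\begin{abstract}
The individual fairness of a quantum decision model is governed by its Lipschitz constant. Guan, Fang and Ying proved that this constant is the largest difference between the extreme eigenvalues of a matrix representing a set of outcomes, and that the corresponding eigenvectors attain it. Their proof passes through three optimization problems over pairs of quantum states. We prove the full theorem with one estimate and one closed chain of inequalities. The tools are the spectral theorem and the fact that the positive and negative terms of a zero sum balance. The proof has no auxiliary optimization over states, no reduction to orthogonal or pure states, and no case distinction. The estimate itself is standard; the simplification is that the steps surrounding it in earlier arguments can be removed.
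\end{abstract}

\section{Introduction}

\textbf{Quantum Machine Learning}: A trained quantum model makes a decision by running a possibly noisy circuit on a state that encodes an individual, and then measuring the result. Such models have been proposed for tasks like credit scoring, where one wants a guarantee that the decisions are unbiased.

\textbf{Fairness in Quantum Models}: Individual fairness~\cite{dwork} requires close inputs to receive close output distributions. Guan, Fang and Ying~\cite{gfy} formulated this requirement for quantum models and reduced it to a bound on the Lipschitz constant $K^*$. Their main theorem~\cite[Theorem~3]{gfy} states that
\[
K^*=\max_{A\subseteq\cO}\,[\lmax(M_A)-\lmin(M_A)],
\]
where $M_A$ represents the event that the outcome lies in $A$, and that extreme eigenvectors of an optimal $M_A$ attain $K^*$. This theorem justifies their verification algorithm. The same constant is used to verify global robustness in the tool VeriQR~\cite{veriqr}.

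\textbf{Contributions of This Paper}: We work with one arbitrary pair of states, in the eigenbasis of their difference, and never replace it by a better pair. This gives the following.
\begin{enumerate}
\item[(1)] \textit{\textbf{Direct Proof}}: Both parts of the main theorem are proved together, from the definitions, in Section~\ref{sec:main}.
\item[(2)] \textit{\textbf{Consequences}}: We recover the fairness criterion of~\cite{gfy}, and we read off from the proof all pairs of states for which the Lipschitz inequality is tight.
\end{enumerate}

\subsection{Related Works and Challenges}\label{sec:related}

\textbf{Contraction Coefficients:} The constant $K^*$ is the trace-distance contraction coefficient of a quantum-to-classical channel, a quantum version of Dobrushin's ergodicity coefficient. Ruskai~\cite[Theorem~2]{ruskai} showed that such coefficients are attained on orthogonal pure states. The proof in~\cite[Appendix~C]{gfy} carries out this reduction for measurements and then solves the reduced problem. Extensions to cones are due to Reeb, Kastoryano and Wolf~\cite{rkw} and to Gaubert and Qu~\cite{gq}. In particular, the formula for $K^*$ can be deduced from the duality theorem~\cite[Theorem~5.1]{gq}. Accardi and Souissi~\cite[Lemma~3.1]{as} give a short proof of that duality for matrix algebras.

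\smallskip
\textbf{Fairness versus Privacy:} The closest argument to ours is in the appendix of Guan, Fang, Huang and Ying~\cite{gfhy}. To verify differential privacy, they evaluate
\[
\sup_{D(\rho,\sigma)\le\eta}\tr\bigl(M_A(\rho-e^{\varepsilon}\sigma)\bigr)
=\eta\lmax(M_A)-(e^{\varepsilon}+\eta-1)\lmin(M_A),
\]
where $D$ is the trace distance. They split $\rho-\sigma$ into positive and negative parts for the upper bound, and mix two extreme eigenvectors for the lower bound. Setting $\varepsilon=0$ and varying $\eta$ and $A$ gives another route to $K^*$.

\smallskip
\textbf{Known Ingredients:} Our estimate is the standard inequality
\[
\tr\bigl(M(\rho-\sigma)\bigr)\le[\lmax(M)-\lmin(M)]\,D(\rho,\sigma).
\]
It is Eq.~(4) of~\cite{as}, and it underlies~\cite{gq} and~\cite{gfhy}. We prove it on the spot by diagonalizing $\rho-\sigma$, as in the textbook proof of Helstrom's bound~\cite{helstrom}. The description of total variation distance by events is classical, and the bound $D\le1$ is used for a similar purpose in~\cite{as}. None of these ideas is ours. The task here is to reach the whole theorem from them with as little intermediate work as possible; Section~\ref{sec:eval} records what is saved.

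\section{Quantum Decision Models}

We use the setting of~\cite{gfy}. Let $\cH$ be a finite-dimensional Hilbert space.

\smallskip
\textbf{Input State:} An input is a positive semi-definite matrix $\rho$ on $\cH$ of trace one. The set of these states is $\States$. For a unit vector $\ket\psi$ we write $\psi=\ket\psi\bra\psi$.

\smallskip
\textbf{Quantum Circuit:} A noisy circuit is a super-operator $\cE(\rho)=\sum_jE_j\rho E_j^\dagger$ with $\sum_jE_j^\dagger E_j=I$. Its adjoint is $\cE^\dagger(M)=\sum_jE_j^\dagger ME_j$.

\smallskip
\textbf{Measurement:} A measurement is a family of matrices $\{M_i\}_{i\in\cO}$, indexed by a finite set of outcomes, with $\sum_iM_i^\dagger M_i=I$.

\begin{definition}
The quantum decision model $\cA=(\cE,\{M_i\}_{i\in\cO})$ sends a state $\rho$ to the probability distribution on $\cO$ with entries $\cA(\rho)_i=\tr(M_i\cE(\rho)M_i^\dagger)$.
\end{definition}

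By cyclicity of the trace, an event $A\subseteq\cO$ has probability
\begin{equation}\label{eq:event}
\sum_{i\in A}\cA(\rho)_i=\tr(M_A\rho),\qquad\text{where }M_A=\sum_{i\in A}\cE^\dagger(M_i^\dagger M_i).
\end{equation}
The matrix $M_A$ is Hermitian. We denote its largest and smallest eigenvalues by $\lmax(M_A)$ and $\lmin(M_A)$.

\section{Defining Fairness}

Inputs are compared in trace distance and outputs in total variation distance:
\[
D(\rho,\sigma)=\tfrac12\tr|\rho-\sigma|,\qquad d(p,q)=\tfrac12\sum_{i\in\cO}|p_i-q_i|.
\]
Here $\tr|\rho-\sigma|$ is the sum of the absolute values of the eigenvalues of $\rho-\sigma$.

\begin{definition}[Bias Pair and Fair Model~\cite{gfy}]
Let $0<\varepsilon,\delta\le1$. States $\rho,\sigma$ form an $(\varepsilon,\delta)$-bias pair for $\cA$ if $D(\rho,\sigma)\le\varepsilon$ and $d(\cA(\rho),\cA(\sigma))>\delta$. A model without such a pair is $(\varepsilon,\delta)$-fair.
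\end{definition}

\section{Characterizing Fairness}

The \emph{Lipschitz constant} $K^*$ of $\cA$ is the least $K\ge0$ satisfying
\begin{equation}\label{eq:lip}
d(\cA(\rho),\cA(\sigma))\le K\,D(\rho,\sigma)\qquad\text{for all }\rho,\sigma\in\States.
\end{equation}
The admissible $K$ form a closed set, so a least one exists as soon as any does. The next section exhibits one. This single number decides fairness for all thresholds.

\begin{theorem}[{\cite[Theorem~1]{gfy}}]\label{thm:fair}
Let $\cA$ be a quantum decision model and $0<\varepsilon,\delta\le1$.
\begin{enumerate}
\item The model is $(\varepsilon,\delta)$-fair exactly when $K^*\varepsilon\le\delta$.
\item If it is not, then any states $\psi,\phi$ with $d(\cA(\psi),\cA(\phi))=K^*$ form a \emph{bias kernel}: for every $\sigma\in\States$, the states $\varepsilon\psi+(1-\varepsilon)\sigma$ and $\varepsilon\phi+(1-\varepsilon)\sigma$ form a bias pair.
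\end{enumerate}
\end{theorem}
\begin{proof}[Outline]
Sufficiency is~(\ref{eq:lip}). For the rest, Theorem~\ref{thm:main} below supplies $\psi$ and $\phi$, and mixing both with $\sigma$ multiplies both distances by $\varepsilon$. Appendix~\ref{app:fair} has the details.
\end{proof}

\section{Computing the Lipschitz Constant}\label{sec:main}

We now come to the main theorem. Its proof is given in full and does not use Theorem~\ref{thm:fair}.

\begin{theorem}[{\cite[Theorem~3]{gfy}}]\label{thm:main}
Let $\cA=(\cE,\{M_i\}_{i\in\cO})$ be a quantum decision model, with $M_A$ as in~(\ref{eq:event}).
\begin{enumerate}
\item Its Lipschitz constant $K^*$ equals
\[
L:=\max_{A\subseteq\cO}\,[\lmax(M_A)-\lmin(M_A)].
\]
\item For any maximizer $A^*$ and any unit eigenvectors $\ket\psi,\ket\phi$ of $M_{A^*}$ with eigenvalues $\lmax(M_{A^*})$ and $\lmin(M_{A^*})$, respectively,
\[
d(\cA(\psi),\cA(\phi))=K^*D(\psi,\phi)=K^*.
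\]
\end{enumerate}
\end{theorem}

\begin{proof}
If finitely many real numbers sum to zero, then the positive ones add up to $s$ and the negative ones to $-s$, where $s$ is half the sum of their absolute values. In particular, $s$ is the largest sum of a subfamily.

Take any states $\rho,\sigma$ and write $\rho-\sigma=\sum_kx_k\ket k\bra k$ in an orthonormal eigenbasis. The observation applies to the numbers $\cA(\rho)_i-\cA(\sigma)_i$, with $s=d(\cA(\rho),\cA(\sigma))$, and to the numbers $x_k$, with $s=D(\rho,\sigma)$. Together with~(\ref{eq:event}), it gives
\begin{equation}\label{eq:estimate}
\begin{aligned}
d(\cA(\rho),\cA(\sigma))&=\max_{A\subseteq\cO}\tr\bigl(M_A(\rho-\sigma)\bigr)\\
&=\max_{A\subseteq\cO}\sum_kx_k\bra kM_A\ket k\ \le\ L\,D(\rho,\sigma),
\end{aligned}
\end{equation}
where we used $\bra kM_A\ket k\le\lmax(M_A)$ for $x_k>0$ and $\bra kM_A\ket k\ge\lmin(M_A)$ for $x_k<0$. Thus $K^*\le L$. Also
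\begin{equation}\label{eq:one}
D(\rho,\sigma)=\sum_{k:\,x_k>0}\bra k(\rho-\sigma)\ket k\le\tr(\rho)=1.
\end{equation}
Applying the first line of~(\ref{eq:estimate}), the definition of $K^*$, and~(\ref{eq:one}) to $\psi,\phi$, we get
\[
L=\tr\bigl(M_{A^*}(\psi-\phi)\bigr)\le d(\cA(\psi),\cA(\phi))\le K^*D(\psi,\phi)\le K^*\le L.
\]
Equality holds throughout, which proves both parts.\qed
\end{proof}

\begin{remark}
The proof never asks whether $\ket\psi$ and $\ket\phi$ are orthogonal, and they need not be when $L=0$. Nor does it divide by a distance or by $L$. Constant models and the pairs $\rho=\sigma$ therefore need no separate treatment.
\end{remark}

Since~(\ref{eq:estimate}) concerns the given pair itself, it also shows which pairs are extremal.

\begin{corollary}\label{cor:tight}
Distinct states $\rho,\sigma$ satisfy $d(\cA(\rho),\cA(\sigma))=K^*D(\rho,\sigma)$ if and only if there is a maximizer $A^*$ with the following property: the eigenvectors of $\rho-\sigma$ with positive eigenvalue lie in the $\lmax$-eigenspace of $M_{A^*}$, and those with negative eigenvalue lie in its $\lmin$-eigenspace.
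\end{corollary}
\begin{proof}
These are the equality conditions of~(\ref{eq:estimate}); see Appendix~\ref{app:tight}.
\end{proof}

\section{Evaluation}\label{sec:eval}

Table~\ref{tab:compare} compares our proof with the original one and with the two shortest other routes known to us. Those two were written for different statements, so the last column lists what must be added to obtain Theorem~\ref{thm:main}.

\begin{table}[ht]
\centering
\caption{Intermediate work in four routes to Theorem~\ref{thm:main}.}\label{tab:compare}
\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|>{\raggedright\arraybackslash}p{1.7cm}|>{\raggedright\arraybackslash}p{3.2cm}|>{\raggedright\arraybackslash}p{3.2cm}|>{\raggedright\arraybackslash}p{3.2cm}|}
\hline
Route & Auxiliary optimization problems & Auxiliary states & Steps still needed\\
\hline
Original \cite[App.~C]{gfy} & Over all pairs, orthogonal pairs, and orthogonal pure pairs & Normalized positive and negative parts; a joint convex decomposition into pure pairs & None\\
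\hline
Privacy \cite{gfhy} & Over pairs within distance $\eta$, for each event & A mixture of eigenvectors at distance $\eta$ from one of them & Set $\varepsilon=0$; pass from events and thresholds to $K^*$; prove part~2\\
\hline
Duality \cite{as} & Over all pairs, and over observables of spectral width at most one & Normalized positive and negative parts & Adapt to measurements; reduce observables to events; prove part~2\\
\hline
This paper & None & None & None\\
\hline
\end{tabular}
\end{table}

Relative to~\cite{gfy}, both reduction lemmas (Lemmas~2 and~3 there) disappear, along with the orthogonality constraint and the case distinction in the final eigenvalue computation. They are not replaced by citations. Relative to~\cite{gfhy} and~\cite{as} the saving is smaller, because those arguments are already short and rest on the same inequality. Each of them first evaluates a different extremal quantity, which must then be identified with $K^*$. The closing chain of our proof avoids that detour: it gives the lower bound on $K^*$ and both equalities of part~2 in one line.

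\section{Conclusion}

The eigenvalue formula for the Lipschitz constant, together with its extremal states, follows from balancing two zero sums: the differences of the output probabilities, and the eigenvalues of the difference of the inputs.

The formula still ranges over $2^{|\cO|}$ events. No polynomial-time substitute exists in general unless $\mathrm{P}=\mathrm{NP}$, since Delsol, Fawzi, Kochanowski and Ramachandran~\cite[Theorem~2]{dfkr} showed that contraction coefficients of quantum-to-classical channels are NP-hard to approximate within any constant factor above $\sqrt{2/\pi}$. It would be useful to identify practical models with many outcomes for which an optimal event can be found quickly.

\appendix
\section*{Appendix}

\section{Proof of Theorem~\ref{thm:fair}}\label{app:fair}
\begin{proof}
This deduction is the one in~\cite{gfy}; we include it for completeness. If $K^*\varepsilon\le\delta$, then~(\ref{eq:lip}) excludes bias pairs.

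Suppose that $K^*\varepsilon>\delta$. Let $\psi,\phi$ be any states with $d(\cA(\psi),\cA(\phi))=K^*$; such states exist by Theorem~\ref{thm:main}. For every state $\sigma$, the two mixtures in the statement differ by $\varepsilon(\psi-\phi)$. Their trace distance is $\varepsilon D(\psi,\phi)\le\varepsilon$ by~(\ref{eq:one}). By linearity, their outputs are at distance $\varepsilon K^*>\delta$. They form a bias pair, which proves the remaining direction of part~1 as well as part~2.\qed
\end{proof}

\section{Proof of Corollary~\ref{cor:tight}}\label{app:tight}
\begin{proof}
Keep the eigenbasis of $\rho-\sigma$ from the proof of Theorem~\ref{thm:main}. For an event $A$, put $a=\lmin(M_A)$, $b=\lmax(M_A)$ and $m_k=\bra kM_A\ket k$. Then
\begin{align*}
K^*D(\rho,\sigma)-\tr\bigl(M_A(\rho-\sigma)\bigr)
={}&[K^*-(b-a)]\,D(\rho,\sigma)\\
&+\sum_{x_k>0}x_k(b-m_k)+\sum_{x_k<0}|x_k|(m_k-a).
\end{align*}
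Every term on the right is non-negative. By the first line of~(\ref{eq:estimate}), the Lipschitz inequality is tight exactly when all these terms vanish for some $A$. As $D(\rho,\sigma)>0$, the first term vanishes exactly when $A$ is a maximizer. Finally, $m_k$ is the average of the eigenvalues of $M_A$, weighted by the squared norms of the projections of $\ket k$ onto the eigenspaces. So $m_k=b$ exactly when $\ket k$ lies in the $b$-eigenspace, and likewise for $a$.\qed
\end{proof}

\end{document}
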